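# Computing Coverage-Based Prime Implicant Explanations under Well-Graded Domain Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

Coverage-based prime implicant explanations (CPI-Xps) are the abductive explanations that are most general modulo a domain theory. For tree-based models with axis-parallel conditions, a known greedy algorithm finds one with a number of implicant tests linear in the number of conditions. We enlarge the class of theories and lower the number of tests. First, we show that greedy generalisation, one literal at a time, is correct for all classifiers and instances exactly when the theory is *well-graded*. This covers all Krom theories, and oblique trees and ensembles over real attributes under a tie-breaking condition. Without that condition, the problem is NP-hard for a single oblique tree. Second, for every well-graded theory and every instance, fewer than $\log_2 N_k+3k+3$ tests suffice. Here $k$ is the size of the explanation returned, and $N_k$ counts the inequivalent candidates with at most $k$ literals. An algorithm that sees the classifier only through yes/no implicant tests needs $\log_2 N_k$ of them in the worst case. Selecting our tests may take exponential time in general. It takes polynomial time for axis-parallel models, and $O(1+\log N_k)$ tests are achieved in randomised polynomial time for every Krom theory.

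## 1 Introduction

Formal approaches to eXplainable AI (XAI) justify a prediction by a statement that can be proved about the classifier. An abductive explanation is a set of characteristics of the instance that forces the prediction. When a domain theory links the characteristics, one such explanation may entail another, and the weaker one applies to more instances. *Coverage-based prime implicant explanations* (CPI-Xps) [Cooper and Amgoud, 2023] are those that cannot be weakened.

Recognising a CPI-Xp is $\Pi_2^p$-complete in general [Cooper and Amgoud, 2023]. However, [Audemard *et al.*, 2026] showed that a CPI-Xp for a tree-based model with $m$ axis-parallel conditions can be derived greedily with $O(m)$ implicant tests. Their argument needs a theory made of independent implication chains and mutual exclusions, and they ask for other conditions under which the algorithm stays correct. The number of tests matters too. For ensembles, each test solves a coNP-complete problem, and $m$ exceeds 28,000 in their experiments.

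In this paper, we *characterise the theories for which literal-by-literal generalisation is correct, and determine how many implicant tests each of them requires*, up to an additive term linear in the size of the explanation. These are the well-graded theories. They include Krom theories, hence binary rules across attributes. They also include the theories of oblique models, whose nodes test linear inequalities [Breiman *et al.*, 1984; Murthy *et al.*, 1994], under a tie-breaking condition that we call regularity.

Table 1 lists the upper bounds. For every theory and every instance, $\log N_k$ tests are necessary in the worst case when the classifier is accessed only through implicant tests. All logarithms are to base 2.

| Domain theory | Implicant tests | Time outside the tests |
|---|---|---|
| Axis-parallel [Audemard *et al.*, 2026] | $O(m)$ | polynomial |
| Any well-graded theory | $<\log N_k+3k+3$ | possibly exponential |
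| Axis-parallel | $<\log N_k+3k+3$ | polynomial |
| Any Krom theory | $\le 8\log N_k+9$ with high probability | randomised polynomial |
| Regular oblique | $<\log M_k+3k+3$ | polynomial |

Table 1: Cost of one CPI-Xp. Here $k$ is the size of the explanation returned, $N_k$ is the number of inequivalent candidates with at most $k$ literals, and $M_k=\sum_{j\le k}\binom mj$. One has $k\le\log N_k\le \log M_k$.

Several earlier works are close to ours. For threshold theories, [Amadori *et al.*, 2026] enumerate CPI-Xps with at most $2m+1$ NP calls for each, and [Izza *et al.*, 2024] mention binary search for widening an interval. Explanations made of attribute values have been studied for multivariate trees in [Carbonnel *et al.*, 2023]. A subset-minimal set of size $k\ge1$ satisfying a monotone predicate can be found with $O(k\log(2m/k))$ tests [Junker, 2004; Marques-Silva *et al.*, 2013], but such a set need not be a CPI-Xp. For Krom theories, the central element theorem of [Linial and Saks, 1985] implies that some strategy uses $O(\log N_m)$ tests. That theorem is specific to posets, and its bound ignores $k$: for the empty theory, $\log N_m=m$.

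We borrow three tools. Well-graded families and convex geometries, and their links with hyperplane arrangements, are classical [Edelman, 1982; Edelman and Jamison, 1985; Doignon and Falmagne, 1997; Eppstein *et al.*, 2008]. Weighted bisection comes from [Gilbert and Moore, 1959]. Estimating a count by an optimum under random weights is due to [Barvinok and Samorodnitsky, 2007], and [Hazan *et al.*, 2013] used such estimates sequentially for sampling.

Section 2 fixes the notation. Section 3 presents the characterisation and the algorithm, and Section 4 the lower bounds. The study is theoretical, and the proofs of the propositions are in the appendix.

## 2 Formal Preliminaries

**Classifiers and domain theories.** Let $\mathcal B=\{B_1,\dots,B_m\}$ be a set of Boolean conditions. A *domain theory* $\Sigma$ is identified with its set of models, a non-empty set of truth assignments over $\mathcal B$ that may be given implicitly. A *Krom theory* is given by clauses with at most two literals. A classifier $f$ is a Boolean function over $\mathcal B$, and an *instance* $\boldsymbol x$ is a model of $\Sigma$. We write $\models_\Sigma$ and $\equiv_\Sigma$ for entailment and equivalence over the models of $\Sigma$.

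**Tree-based models.** A tree-based model is a decision tree, a random forest or a boosted tree. Its nodes test Boolean attributes, values of categorical attributes, or *numerical conditions*
$$a_1A_1+\dots+a_nA_n>v .$$
The attributes $A_1,\dots,A_n$ range over $\mathbb R$, and $\boldsymbol a\neq\boldsymbol 0$ and $v$ are rational. The model is *axis-parallel* if each numerical condition has the form $A_i>v$. We call it *oblique* when this restriction is not imposed.

The theory $\Sigma^f$ consists of the truth assignments that values of the attributes can produce. As in [Audemard *et al.*, 2026], categorical domains are open, so the conditions on one categorical attribute are only required to be mutually exclusive. For axis-parallel models, $\Sigma^f$ is the Krom theory of that paper. In general, the consistency of a term with $\Sigma^f$ can be decided in polynomial time by linear programming.

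**Definition 1.** *An oblique model is* regular *if every assignment to its numerical conditions that is produced by a point of $\mathbb R^n$ is also produced by a point lying on none of their hyperplanes.*

A model is regular as soon as the first non-zero coefficient of each numerical condition is positive. Indeed, subtracting $(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$ from a point, for small $\varepsilon>0$, then moves it off all hyperplanes and changes no condition. Axis-parallel models are therefore regular. Any oblique model can be made regular by replacing some conditions $\boldsymbol a\cdot\boldsymbol A>v$ with $-\boldsymbol a\cdot\boldsymbol A>-v$ and swapping the children. This changes predictions only on the hyperplanes.

**Abductive explanations.** Let $t_{\boldsymbol x}$ be the set of literals true in $\boldsymbol x$. A *candidate* is a subset of $t_{\boldsymbol x}$, read as a conjunction. Let $f^*=f$ if $f(\boldsymbol x)=1$, and $f^*=\neg f$ otherwise.

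**Definition 2** [Cooper and Amgoud, 2023]**.** *A candidate $t$ is:*

- *an* abductive explanation (wAXpc) *if $t\models_\Sigma f^*$;*
- *a* CPI-Xp *if it is a wAXpc and every wAXpc $t'$ with $t\models_\Sigma t'$ satisfies $t'\equiv_\Sigma t$;*
- *an* mCPI-Xp *if it is a CPI-Xp and none of its proper subsets is one.*

The *implicant test* $\mathbf{imp}(t)$ answers yes or no according to whether the candidate $t$ is a wAXpc. We denote by $N_k$ the number of $\equiv_\Sigma$-classes that contain a candidate with at most $k$ literals. It depends on $\Sigma$ and $\boldsymbol x$ only.

**Example 1.** *Let $A_1$ and $A_2$ be the income and the savings of a customer, and let*
$$B_1=(A_1>20),\qquad B_2=(A_2>10),\qquad B_3=(A_1+A_2>25).$$
*A tree computing $f=(B_1\wedge B_2)\vee B_3$ is regular. Its theory is $(B_1\wedge B_2)\Rightarrow B_3$, which is not equivalent to a Krom theory. For $\boldsymbol x=(1,1,1)$, the subset-minimal wAXpcs are $\{B_1,B_2\}$ and $\{B_3\}$. Only the second is a CPI-Xp. We have $N_0=1$, $N_1=4$ and $N_2=7$.*

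## 3 Computing CPI-Xps

We first remove trivial redundancy. A condition is *fixed* if it has the same value in all models. Two conditions are *twins* if, modulo $\Sigma$, one is equivalent to the other or to its negation. Choose one *representative* in each class of non-fixed twins, and let $E$ be the set of literals of $t_{\boldsymbol x}$ over the representatives. A model is determined by its values on the representatives. Each literal of $t_{\boldsymbol x}$ is entailed by $\Sigma$ or equivalent to exactly one literal of $E$.

**Definition 3.** *The* closure *of a candidate $t$ is $\mathrm{cl}(t)=\{\ell\in E\mid t\models_\Sigma\ell\}$. A set $C\subseteq E$ is* closed *if $\mathrm{cl}(C)=C$. Its set of* extreme literals *is then $\mathrm{ex}(C)=\{\ell\in C\mid C\setminus\{\ell\}\not\models_\Sigma\ell\}$.*

We have $t\equiv_\Sigma\mathrm{cl}(t)$, and $t\models_\Sigma t'$ holds if and only if $\mathrm{cl}(t')\subseteq\mathrm{cl}(t)$. So $t$ is a CPI-Xp exactly when $\mathrm{cl}(t)$ is minimal for inclusion among the closed wAXpcs. For $C$ closed and $\ell\in C$, the set $C\setminus\{\ell\}$ is closed exactly when $\ell\in\mathrm{ex}(C)$.

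The *greedy scheme* starts from $C=E$. While some $\ell\in\mathrm{ex}(C)$ is such that $\mathbf{imp}(C\setminus\{\ell\})$ holds, it removes one such literal. It then returns $C$. For axis-parallel models, these steps are, up to equivalence, the most specific generalisations of [Audemard *et al.*, 2026], and their algorithm is one way to run the scheme.

**Definition 4.** *The* distance *between two models is the number of representatives on which they differ. The theory $\Sigma$ is* well-graded *if any two models at distance $d$ are joined by a path of $d$ steps, each going from a model to a model at distance 1.*

Such a path flips once each representative on which its ends differ, and flips no other.

**Proposition 1.** *For any domain theory $\Sigma$, the following are equivalent.*

*(a) $\Sigma$ is well-graded.*

*(b) For every instance and all closed sets $D\subsetneq C$, we have $\mathrm{ex}(C)\setminus D\neq\emptyset$.*

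*(c) For every classifier and every instance, every run of the greedy scheme returns a CPI-Xp.*

Condition (b) says that the closed sets form a convex geometry. It has the following standard consequences.

**Proposition 2.** *Let $\Sigma$ be well-graded and $C$ closed. Then $\mathrm{ex}(C)\equiv_\Sigma C$, and every candidate equivalent to $C$ contains a literal equivalent to each literal of $\mathrm{ex}(C)$. Hence $N_k$ is the number of closed sets with at most $k$ extreme literals. Moreover, $k\le\log N_k$ for $k=|\mathrm{ex}(C)|$.*

**Proposition 3.** *Krom theories are well-graded, and so is $\Sigma^f$ for every regular oblique model $f$.*

The greedy scheme spends a test on every literal that it removes. Our algorithm **CPI-Xp-WG** (Algorithm 1) instead plans a whole sequence of removals, and searches it for the first one that fails. The literal concerned is kept for good, and a new sequence is planned.

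A *state* is a pair $(K,C)$ with $C$ closed and $K\subseteq\mathrm{ex}(C)$, where $K$ holds the literals kept so far. Fix an ordering of $E$. The *chain* of the state is
$$C=C_0\supsetneq C_1\supsetneq\dots\supsetneq C_s=\mathrm{cl}(K),\qquad C_{j+1}=C_j\setminus\{\ell_j\},$$
where $\ell_j$ is the first literal of $\mathrm{ex}(C_j)\setminus\mathrm{cl}(K)$. This literal exists by Proposition 1(b). The *successors* of the state are $\sigma_j=(K\cup\{\ell_j\},C_j)$ for $j<s$, and $\sigma_s=(K,\mathrm{cl}(K))$. They are states, because an extreme literal of $C$ is extreme in every closed subset of $C$ containing it.

**Definition 5.** *A* weighting *is a positive function $V$ on states such that $\sum_{j=0}^sV(\sigma_j)\le V(K,C)$ for every state $(K,C)$.*

**Algorithm 1** CPI-Xp-WG

Require: a well-graded theory $\Sigma$, an instance $\boldsymbol x$, a classifier $f$, a weighting $V$.
Ensure: an mCPI-Xp for $\boldsymbol x$ given $f$ and $\Sigma$.

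```
1  (K, C) ← (∅, E)
2  loop
3      compute the chain C_0, ..., C_s and the successors σ_0, ..., σ_s
4      w_j ← V(σ_j) for j = 0, ..., s
5      j* ← the greatest j such that imp(C_j), found by weighted bisection
6      if j* = s then return K
7      (K, C) ← σ_j*
```

The weighted bisection at line 5 works as follows. Let $W=\sum_jw_j$, and place index $j$ at the point $\mu_j=(w_0+\dots+w_{j-1}+w_j/2)/W$. Starting from $[0,1)$, repeatedly keep the half of the current interval that contains $\mu_{j^*}$, until only one point $\mu_j$ is left in it. To decide whether $\mu_{j^*}\ge z$, call $\mathbf{imp}(C_j)$ for the least $j$ with $\mu_j\ge z$. If there is no such $j$, the answer is no.

**Proposition 4.** *Let $\Sigma$ be well-graded. Algorithm 1 returns an mCPI-Xp $K$, and no candidate equivalent to $K$ is shorter. The states visited do not depend on the positive numbers $w_j$ used. The number of implicant tests is less than*
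$$\log\frac{V(\emptyset,E)}{V(K,\mathrm{cl}(K))}+2|K|+2 .$$
*If line 5 scans the chain in order instead, at most $m$ tests are made.*

It remains to choose $V$. Our basic choice counts the closed sets that can still be reached, and favours those with few extreme literals:
$$V_0(K,C)=\sum_{D\text{ closed},\ K\subseteq D\subseteq C}\pi(|\mathrm{ex}(D)|),\qquad \pi(j)=\frac{2^{-j}}{N_j}.$$

**Example 2** (Example 1 continued)**.** *The first chain is $\{B_1,B_2,B_3\}$, $\{B_2,B_3\}$, $\{B_3\}$, $\emptyset$. Under $V_0$, the weights are proportional to $11,9,7,56$. The bisection tests $\emptyset$, which fails, and then $\{B_3\}$, which succeeds. So $j^*=2$, and the new state is $(\{B_3\},\{B_3\})$. Its chain has $s=0$, and $\{B_3\}$ is returned.*

We can now state the main result. Running times count each implicant test as one step.

**Proposition 5.** *Let $\Sigma$ be a well-graded theory, $\boldsymbol x$ an instance and $f$ any classifier. Let $k$ be the size of the mCPI-Xp returned by Algorithm 1, which need not be known in advance.*

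1. *$V_0$ is a weighting. With it, the number of implicant tests is less than*
$$\log N_k+3k+3\ \le\ 4\log N_k+3 .$$
2. *If $\Sigma$ is the theory of an axis-parallel model, the algorithm runs with $V_0$ in deterministic polynomial time.*
3. *If $\Sigma$ is a Krom theory and $0<\delta<1$, a randomised variant runs in time polynomial in $m$, $|\Sigma|$ and $\log(1/\delta)$. It always returns the same mCPI-Xp. With probability at least $1-\delta$, it makes at most $4\log N_k+4k+9\le8\log N_k+9$ tests.*
4. *If entailment between candidates is decidable in polynomial time, another weighting gives deterministic polynomial time and fewer than $\log M_k+3k+3$ tests, where $M_k=\sum_{j\le k}\binom mj$. This applies to the theory of every regular oblique model. For such a theory, $M_k=N_k$ when all conditions are numerical and any $\max(k,2)$ or fewer of their coefficient vectors are linearly independent.*

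For a decision tree, an implicant test amounts to one consistency check per leaf of the other class. For an ensemble, a failed test is certified by a truth assignment, whose consistency with $\Sigma^f$ can be checked in polynomial time. Item 4 therefore gives the following.

**Corollary 1.** *For every instance, an mCPI-Xp given $f$ and $\Sigma^f$ can be computed in polynomial time when $f$ is a regular oblique decision tree. When $f$ is a regular oblique random forest or boosted tree, it can be computed in polynomial time with fewer than $\log M_k+3k+3$ calls to an NP oracle, where $k$ is its size.*

To illustrate item 2, take 61 attributes and 28,394 conditions, the dimensions of the largest forests in [Audemard *et al.*, 2026], and suppose that all attributes are numerical. Then $E$ consists of at most 122 implication chains. Hence $k\le122$ and $\log N_k\le122\log(1+28394/122)<961$. The guarantee drops from 28,394 tests to fewer than 1,330.

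## 4 Lower Bounds

**Number of tests.** The bound of Proposition 5(1) is nearly tight for each theory and each instance separately.

**Proposition 6.** *Fix any theory $\Sigma$, any instance $\boldsymbol x$ and any $k\ge0$. Consider an algorithm, possibly randomised and of unbounded running time, that accesses $f$ only through implicant tests. Suppose that, whenever $f$ is equivalent to a candidate with at most $k$ literals, it returns a CPI-Xp within $q$ tests with probability at least $\rho>0$. Then $q\ge\log N_k-\log(1/\rho)$.*

These classifiers are decision trees, and redundant nodes can make every condition of $\mathcal B$ occur in them. If $\Sigma$ is well-graded, all their mCPI-Xps have at most $k$ literals, by Proposition 2. So, for a well-graded theory, the best deterministic worst-case number of tests over the classifiers whose mCPI-Xps have at most $k$ literals lies between
$$\log N_k\qquad\text{and}\qquad \log N_k+3\min(k,\log N_k)+3 .$$

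An additive term linear in $k$ cannot be avoided by deterministic algorithms. When the theory is empty and $f$ is a candidate $t$, the test $\mathbf{imp}(t')$ fails exactly when $t_{\boldsymbol x}\setminus t'$ meets $t$. This is group testing. Identifying $k$ defective items among $m$, with $k<m\le(5k+1)/2$, takes $m-1$ tests in the worst case [Hu *et al.*, 1981]. For $m=5k/2$, the entropy bound on binomial sums gives $\log N_k\le0.971m$. Thus at least $\log N_k+0.07k-1$ tests are needed.

**Regularity.** The way ties are broken on the hyperplanes changes the complexity of the problem.

**Proposition 7.** *For oblique decision trees that are not required to be regular:*

1. *for every $q\ge1$, there are $m=4q+2$ conditions and an instance for which every deterministic algorithm that accesses $f$ only through implicant tests needs $2^q$ tests in the worst case to find a CPI-Xp;*
2. *computing a CPI-Xp is NP-hard when the tree is given explicitly.*

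## 5 Conclusion

The well-graded theories are exactly those for which removing one extreme literal at a time always yields a CPI-Xp. For each of them, the optimal number of implicant tests is $\log N_k+O(k+1)$. We reach this bound in polynomial time for axis-parallel models, and for regular oblique models under a linear independence assumption. We reach it up to a constant factor in randomised polynomial time for all Krom theories.

Three limits remain. We do not know whether $O(1+\log N_k)$ tests can be selected in polynomial time for every regular oblique model. The explanation returned is shortest in its equivalence class, but an inequivalent CPI-Xp may be shorter. Finally, our lower bounds on tests concern yes/no answers, and do not cover algorithms that inspect the classifier or use counterexamples.

## Appendix: Proofs

**Proof of Proposition 1.** (a)⇒(b). Since $D$ is closed and $D\subsetneq C$, some model $\boldsymbol y$ satisfies $D$ but not $C$. Follow a path from $\boldsymbol x$ to $\boldsymbol y$ as in Definition 4. It flips no literal of $D$. The first model on it that falsifies $C$ falsifies exactly one literal $\ell$ of $C$. So $\ell\in\mathrm{ex}(C)\setminus D$.

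(b)⇒(c). The set $E$ is a wAXpc, because $\boldsymbol x$ is the only model satisfying it. So the set $C$ returned is a closed wAXpc. Suppose that a closed $D\subsetneq C$ is a wAXpc, and take $\ell\in\mathrm{ex}(C)\setminus D$. Then $C\setminus\{\ell\}\supseteq D$ is a wAXpc, and the scheme would not have stopped.

(c)⇒(a). Let $\boldsymbol x,\boldsymbol y$ be models at distance $d\ge1$. Take $\boldsymbol x$ as the instance, and let $f$ be the conjunction of the literals of $E$ true in $\boldsymbol y$. This conjunction is a wAXpc strictly more general than $E$. Hence the scheme removes a first literal $\ell\in\mathrm{ex}(E)$, and $E\setminus\{\ell\}\models_\Sigma f$. As $\ell$ is extreme, some model $\boldsymbol z$ satisfies $E\setminus\{\ell\}$ and falsifies $\ell$. It satisfies $f$, so $\ell$ is false in $\boldsymbol y$. Thus $\boldsymbol z$ is at distance 1 from $\boldsymbol x$ and $d-1$ from $\boldsymbol y$. Induction on $d$ gives the path. ∎

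**Proof of Proposition 2.** If $\mathrm{cl}(\mathrm{ex}(C))$ were a proper subset of $C$, Proposition 1(b) would give an extreme literal of $C$ outside it, which is impossible. So $\mathrm{ex}(C)\equiv_\Sigma C$.

Let $t\equiv_\Sigma C$ and $\ell\in\mathrm{ex}(C)$. If no literal of $t$ is equivalent to $\ell$, then $t$ is equivalent to a subset of $C\setminus\{\ell\}$. It then does not entail $\ell$, a contradiction. So the shortest candidates equivalent to $C$ have $|\mathrm{ex}(C)|$ literals, which gives the description of $N_k$.

Finally, a subset of $\mathrm{ex}(C)$ entails no other literal of $\mathrm{ex}(C)$. Its $2^k$ subsets are therefore pairwise inequivalent. ∎

**Proof of Proposition 3.** *Krom theories.* Resolution preserves clauses of size at most two, so all prime implicates of $\Sigma$ have at most two literals. Let $t\subseteq E$ and $\ell\in E\setminus t$ with $t\models_\Sigma\ell$. The clause $\neg t\vee\ell$ contains a prime implicate. This implicate contains $\ell$ because $\boldsymbol x$ satisfies it, and it has a second literal because $\ell$ is not fixed. Hence a single literal of $t$ entails $\ell$.

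Write $\ell\preceq\ell'$ when $\ell'\models_\Sigma\ell$. This is a partial order on $E$. We have shown that the closed sets are its down-sets, and that $\mathrm{ex}(C)$ is the set of maximal elements of $C$. If $D\subsetneq C$ are down-sets, a maximal element of $C\setminus D$ is maximal in $C$. So Proposition 1(b) holds.

*Regular oblique models.* The models of $\Sigma^f$ are the pairs made of a feasible assignment to the numerical conditions and a model of a Krom theory over the other conditions. Paths in the two parts can be concatenated, so it suffices to treat the numerical part. By regularity, conditions with the same hyperplane are twins.

Let two assignments be produced by points $\boldsymbol u,\boldsymbol u'$ lying on no hyperplane. Each non-empty intersection of two distinct hyperplanes spans, together with $\boldsymbol u$, an affine subspace of dimension $n-1$. Move $\boldsymbol u'$ slightly off these finitely many subspaces, without changing its assignment. The segment from $\boldsymbol u$ to $\boldsymbol u'$ then crosses the hyperplanes one at a time, each at most once. Each crossing flips exactly one class of twins, and no condition is flipped twice. The assignments met between crossings form the required path. ∎

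**Proof of Proposition 4.** The following invariant holds: $C$ is a wAXpc, and $C\setminus\{\ell\}$ is not a wAXpc for any $\ell\in K$. It is true initially. Supersets of wAXpcs are wAXpcs, so $\mathbf{imp}(C_j)$ holds exactly for $j\le j^*$. The bisection therefore finds $j^*$, whatever the weights. If $j^*<s$, then $C_{j^*}$ is a wAXpc and $C_{j^*}\setminus\{\ell_{j^*}\}$ is not. Nor is $C_{j^*}\setminus\{\ell\}\subseteq C\setminus\{\ell\}$ for $\ell\in K$. This preserves the invariant.

Each round but the last adds a literal to $K$, so there are $|K|+1$ rounds. In the last one, $\mathrm{cl}(K)$ is a wAXpc. A closed proper subset of $\mathrm{cl}(K)$ misses a literal of $K$, so it is not a wAXpc by the invariant. The same holds for a proper subset of $K$. Hence $K$ is an mCPI-Xp. Since $K\subseteq\mathrm{ex}(\mathrm{cl}(K))$, Proposition 2 gives $K=\mathrm{ex}(\mathrm{cl}(K))$ and shows that no equivalent candidate is shorter.

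In one round, every other point $\mu_j$ is at distance more than $w_{j^*}/(2W)$ from $\mu_{j^*}$. The number of tests in the round is thus at most
$$\lceil\log(2W/w_{j^*})\rceil<\log(W/w_{j^*})+2 .\tag{1}$$
Here $W\le V(K,C)$ and $w_{j^*}=V(\sigma_{j^*})$. Summing over the rounds, the logarithms telescope to the stated bound.

With a scan, each test either removes a literal from $C$ or adds one to $K$. No literal is treated twice, so there are at most $m$ tests. ∎

**Proof of Proposition 5.** For a state $(K,C)$, let $R=C\setminus\mathrm{cl}(K)=\{\ell_0,\dots,\ell_{s-1}\}$ be its set of *undecided* literals. For $j<s$, the undecided literals of $\sigma_j$ form a set $R_j\subseteq\{\ell_{j+1},\dots,\ell_{s-1}\}$. Proposition 2 gives $k\le\log N_k$.

*Item 1.* Let $D$ be closed with $K\subseteq D\subseteq C$, and let $j$ be the greatest index with $D\subseteq C_j$. If $j=s$, then $D=\mathrm{cl}(K)$. Otherwise $K\cup\{\ell_j\}\subseteq D\subseteq C_j$, and these inclusions hold for no other index. So $D$ is counted by exactly one successor, and $\sum_jV_0(\sigma_j)=V_0(K,C)$.

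At most $N_j$ closed sets have $j$ extreme literals, so $V_0(\emptyset,E)\le\sum_j2^{-j}\le2$. For the output, $V_0(K,\mathrm{cl}(K))=2^{-k}/N_k$. Proposition 4 gives the bound.

*Item 2.* The theory is Krom, so we use the order $\preceq$ from the proof of Proposition 3. The literals of $K$ are maximal in $C$, and no literal of $R$ is below one of them. Hence the sets $\mathrm{ex}(D)$, for closed $D$ with $K\subseteq D\subseteq C$, are exactly the sets $K\cup U$ with $U$ an antichain of $R$. It follows that
$$V_0(K,C)=\sum_jc_j(R)\,\pi(|K|+j),\qquad N_j=\sum_{i\le j}c_i(E),$$
where $c_j(R)$ is the number of antichains of size $j$ in $R$.

For an axis-parallel theory, every subset of $E$ is a disjoint union of mutually incomparable chains and stars. A star consists of a positive categorical literal above some negative ones. The polynomial $\sum_jc_j(R)z^j$ is a product, with a factor $1+rz$ for each chain of $r$ literals and a factor $z+(1+z)^r$ for each star with $r$ negative literals. All weights are thus rationals computable in polynomial time.

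The remaining work, here and in the next two items, consists of bisections and polynomially many entailment checks between candidates. These checks yield $E$ and the chains of the states.

*Item 3.* The variant first calls $\mathbf{imp}(\emptyset)$, which settles the case $k=0$. Assume $k\ge1$, and put $p=|E|$ and $L=\log N_k$. Here $N_k$ counts the antichains of $(E,\preceq)$ of size at most $k$, so $p+1\le N_k\le(p+1)^k$.

Give the literals $\ell\in E$ independent random values $g_\ell\in\{0,1,2,\dots\}$ with $\Pr[g_\ell\ge r]=2^{-r}$. For $P\subseteq E$ and an integer $i\ge1$, define
$$X_i(P)=\max_{U\text{ antichain of }P}\ \sum_{\ell\in U}(g_\ell-i),\qquad\Phi_i(P)=\mathbb E\,X_i(P).$$
The empty antichain is allowed. The penalty $i$ will be tuned to $k$. As $k$ is unknown, we combine $J=\lceil\log(p+1)\rceil+1$ penalties:
$$V(K,C)=\sum_{i=1}^J2^{-(i+1)|K|+\Phi_i(R)-\Phi_i(E)} .$$

*Step 1: $V$ is a weighting.* Let $g$ be distributed as $g_\ell$. For all integers $a,b$,
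$$\mathbb E\max(a,b+g)\ge\log(2^a+2^{b-1}).\tag{2}$$
If $a\le b$, the left side equals $b+1$, and (2) is clear. If $a>b$, it equals $a+2^{b-a}$, while the right side is $a+\log(1+2^{b-a-1})\le a+2^{b-a}$.

Let $P_j=C_j\setminus\mathrm{cl}(K)$. For $j<s$, the literal $\ell_j$ is maximal in $C_j$, so $R_j$ consists of the literals of $P_{j+1}$ incomparable with $\ell_j$. Therefore
$$X_i(P_j)=\max\big(X_i(P_{j+1}),\ X_i(R_j)-i+g_{\ell_j}\big).$$
Apply (2) conditionally on all values other than $g_{\ell_j}$. Then apply Jensen's inequality to the convex function $(a,b)\mapsto\log(2^a+2^{b-1})$. This gives
$$2^{\Phi_i(P_j)}\ge2^{\Phi_i(P_{j+1})}+2^{-(i+1)}\,2^{\Phi_i(R_j)} .$$
Since $P_0=R$ and $P_s=\emptyset$, we get
$$2^{\Phi_i(R)}\ge1+2^{-(i+1)}\sum_{j<s}2^{\Phi_i(R_j)} .$$
Multiplying by $2^{-(i+1)|K|-\Phi_i(E)}$ and summing over $i$ yields the inequality of Definition 5.

*Step 2: $\Phi_i(E)\le\frac52\log Z_i$, where $Z_i=\sum_U2^{-i|U|}$ and $U$ ranges over the antichains of $E$.* Let $\theta=2/5$. Some optimal antichain contains only literals with $g_\ell>i$. Hence
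$$2^{\theta X_i(E)}\le\sum_U\prod_{\ell\in U}2^{\theta(g_\ell-i)}\,\mathbf 1[g_\ell>i].$$
Each factor has expectation
$$\sum_{r\ge1}2^{-i-r-1}\,2^{\theta r}=\frac{2^{-i-1}}{2^{3/5}-1}\le2^{-i},$$
because $2^{3/5}\ge3/2$. By Jensen's inequality and independence, $2^{\theta\Phi_i(E)}\le\mathbb E\,2^{\theta X_i(E)}\le Z_i$.

*Step 3: choice of the penalty.* Let $i=\lceil(L+1)/k\rceil$. Since $L\le k\log(p+1)$, we have $1\le i\le J$. An antichain whose size is in $[rk,(r+1)k)$ is a union of $r+1$ antichains of size at most $k$. There are thus at most $N_k^{r+1}$ such antichains. Each contributes at most $2^{-irk}\le(2N_k)^{-r}$ to $Z_i$. Summing over $r\ge0$ gives $Z_i\le2N_k$, so $\Phi_i(E)\le\frac52(L+1)$.

Now $V(\emptyset,E)=J\le L+2$, and $\log(L+2)\le(L+3)/2$. Also $(i+1)k\le L+1+2k$. Keeping only the $i$th term of $V(K,\mathrm{cl}(K))$, we obtain
$$\log\frac{V(\emptyset,E)}{V(K,\mathrm{cl}(K))}\le\frac{L+3}2+(L+1+2k)+\frac52(L+1)=4L+2k+5 .\tag{3}$$

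*Step 4: computing the weights.* Let $\eta=1/(2p+2)$ and $T=\lceil\log(8p/\eta)\rceil$. Replacing each $g_\ell$ with $\min(g_\ell,T)$ changes any $\Phi_i(P)$ by at most $p2^{-T}\le\eta/8$. The truncated optimum lies in $[0,pT]$. It can be sampled in polynomial time, since antichains are the stable sets of a comparability graph, and a maximum-weight stable set of a perfect graph is computable in polynomial time [Grötschel *et al.*, 1988].

A run needs at most $(p+1)^2$ weights, each involving $2J$ values $\Phi_i(P)$. By Hoeffding's inequality and a union bound, a number of samples polynomial in $p$ and $\log(1/\delta)$ gives all these values within $\eta/4$, with probability at least $1-\delta$. The exponents in $V$, estimated or exact, are polynomially bounded. After rounding, we obtain positive rational weights of polynomial length. On the event above, they are within a factor $2^{\eta}$ of the exact weights.

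On that event, the bound (1) grows by at most $2\eta$ in each of at most $p+1$ rounds, hence by at most 1 in total. By (3) and Proposition 4, and counting the initial test, the number of tests is at most
$$(4L+2k+5)+(2k+2)+1+1=4L+4k+9 .$$
The output does not depend on the weights, so it is always correct.

*Item 4.* Let $\pi'(j)=2^{-j}/M_j$ and
$$V(K,C)=\sum_{S\subseteq R}\pi'(|K|+|S|)=\sum_j\binom{|R|}j\pi'(|K|+j).$$
This is computable in polynomial time. The sets $\{\ell_j\}\cup S$, for $j<s$ and $S\subseteq R_j$, are distinct non-empty subsets of $R$. The successor $\sigma_s$ accounts for the empty set. So $V$ is a weighting. We have $V(\emptyset,E)\le2$ and, for the output, $V(K,\mathrm{cl}(K))=2^{-k}/M_k$. Proposition 4 gives the bound. The theories of regular oblique models qualify by Proposition 3 and linear programming.

Under the independence assumption, any $\max(k,2)$ or fewer conditions take all combinations of truth values. So no condition is fixed, there are no twins, and $E=t_{\boldsymbol x}$. Let $S\subseteq E$ with $|S|\le k$. By Proposition 2, $\mathrm{ex}(\mathrm{cl}(S))$ is a subset of $S$ equivalent to $S$. No literal of $S$ follows from the others, so this subset is $S$ itself. Distinct such sets are therefore inequivalent, and $N_k=M_k$. ∎

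**Proof of Proposition 6.** Choose $N_k$ pairwise inequivalent candidates with at most $k$ literals. If $f$ is one of them, say $t$, then $f(\boldsymbol x)=1$ and the CPI-Xps are exactly the candidates equivalent to $t$. No output is thus correct for two of these classifiers.

Once its random bits are fixed, the algorithm is a binary decision tree with at most $2^q$ leaves of depth at most $q$. It then succeeds within $q$ tests on at most $2^q$ of these classifiers. Averaging over the random bits gives $\rho N_k\le2^q$. ∎

**Proof of Proposition 7.** Use real attributes $A_0,\dots,A_q$, and the conditions $h>0$ for the $4q+2$ linear forms
$$h\in\{\pm A_0\}\cup\{\pm A_i,\ \pm(A_i-A_0)\mid1\le i\le q\}.$$
The instance is the one produced by the origin, so its literals are the inequalities $h\le0$. Each candidate defines a closed polyhedral cone, and entailment is inclusion of cones. The cone of $t_{\boldsymbol x}$ is $\{\boldsymbol 0\}$. For $\boldsymbol z\in\{0,1\}^q$, the constraints $A_0\ge0$ and $A_i=z_iA_0$ $(1\le i\le q)$ form a candidate $t^{\boldsymbol z}$. Its cone is the ray spanned by $(1,\boldsymbol z)$.

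*Item 1.* Suppose that an algorithm makes fewer than $2^q$ tests when $f=t_{\boldsymbol x}$. Then, for some $\boldsymbol z$, it tests no candidate equivalent to $t^{\boldsymbol z}$. A cone contained in a ray is either $\{\boldsymbol 0\}$ or that ray. So the algorithm receives the same answers when $f=t^{\boldsymbol z}$, and returns the same output. These two classifiers have no CPI-Xp in common. Both are computed by decision trees in which all the conditions occur.

*Item 2.* We reduce from SUBSET SUM: given integers $a_1,\dots,a_q,b$, is there $\boldsymbol z\in\{0,1\}^q$ with $\sum_ia_iz_i=b$? Add the two conditions
$$B^+:\ \sum_{i\ge1}a_iA_i-(b-\tfrac12)A_0>0,\qquad B^-:\ (b+\tfrac12)A_0-\sum_{i\ge1}a_iA_i>0 .$$
Together they imply $A_0>0$. Both are false at the origin, so candidates still define closed polyhedral cones. Let $f$ be 1 at the origin and where $B^+\wedge B^-$ holds, and 0 elsewhere. A tree with $O(q)$ nodes computes $f$: if $B^+$ or $B^-$ fails, it checks that the other $4q+2$ conditions are all false.

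If $\boldsymbol z$ is a solution, then $t^{\boldsymbol z}$ is a wAXpc whose cone is not $\{\boldsymbol 0\}$.

Conversely, let $t$ be a wAXpc with cone $Q\neq\{\boldsymbol 0\}$. Every non-zero point of $Q$ satisfies $B^+\wedge B^-$, hence $A_0>0$. So $t$ contains neither $\neg B^+$ nor $\neg B^-$, and $Q$ contains no line. Therefore $Q$ has an extreme ray, spanned by some $(1,\boldsymbol z)$. If $z_i\notin\{0,1\}$, no inequality of $t$ involving $A_i$ is tight at this point. We could then move $A_i$ slightly in both directions inside $Q$, contradicting extremality. So $\boldsymbol z\in\{0,1\}^q$ and $|\sum_ia_iz_i-b|<\frac12$, which means that $\boldsymbol z$ is a solution.

Every cone contains $\boldsymbol 0$. Hence the cone of an arbitrary CPI-Xp differs from $\{\boldsymbol 0\}$ if and only if a solution exists. Linear programming decides this in polynomial time from the CPI-Xp. ∎

## References

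[Amadori *et al.*, 2026] D. Amadori, M. Baldi, P. Sala, E. M. S. Tosato, and N. Zerman. Enumerating the maximal reasons of tree ensembles: Complexity and an anytime tableau. *CoRR*, abs/2612.50564, 2026.

[Audemard *et al.*, 2026] G. Audemard, S. Coste-Marquis, P. Marquis, M. Sabiri, and N. Szczepanski. Computing coverage-based prime implicant explanations for tree-based models. 2026.

[Barvinok and Samorodnitsky, 2007] A. Barvinok and A. Samorodnitsky. Random weighting, asymptotic counting, and inverse isoperimetry. *Israel Journal of Mathematics*, 158:159–191, 2007.

[Breiman *et al.*, 1984] L. Breiman, J. Friedman, R. A. Olshen, and C. J. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

[Carbonnel *et al.*, 2023] C. Carbonnel, M. C. Cooper, and J. Marques-Silva. Tractable explaining of multivariate decision trees. In *Proceedings of KR'23*, 2023.

[Cooper and Amgoud, 2023] M. C. Cooper and L. Amgoud. Abductive explanations of classifiers under constraints: Complexity and properties. In *Proceedings of ECAI'23*, pages 469–476, 2023.

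[Doignon and Falmagne, 1997] J.-P. Doignon and J.-C. Falmagne. Well-graded families of relations. *Discrete Mathematics*, 173:35–44, 1997.

[Edelman, 1982] P. H. Edelman. The lattice of convex sets of an oriented matroid. *Journal of Combinatorial Theory, Series B*, 33:239–244, 1982.

[Edelman and Jamison, 1985] P. H. Edelman and R. E. Jamison. The theory of convex geometries. *Geometriae Dedicata*, 19:247–270, 1985.

[Eppstein *et al.*, 2008] D. Eppstein, J.-C. Falmagne, and S. Ovchinnikov. *Media Theory*. Springer, 2008.

[Gilbert and Moore, 1959] E. N. Gilbert and E. F. Moore. Variable-length binary encodings. *Bell System Technical Journal*, 38:933–967, 1959.

[Grötschel *et al.*, 1988] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[Hazan *et al.*, 2013] T. Hazan, S. Maji, and T. Jaakkola. On sampling from the Gibbs distribution with random maximum a-posteriori perturbations. In *Proceedings of NIPS'13*, 2013.

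[Hu *et al.*, 1981] M. C. Hu, F. K. Hwang, and J. K. Wang. A boundary problem for group testing. *SIAM Journal on Algebraic and Discrete Methods*, 2:81–87, 1981.

[Izza *et al.*, 2024] Y. Izza, A. Ignatiev, P. J. Stuckey, and J. Marques-Silva. Delivering inflated explanations. In *Proceedings of AAAI'24*, 2024.

[Junker, 2004] U. Junker. QuickXplain: Preferred explanations and relaxations for over-constrained problems. In *Proceedings of AAAI'04*, pages 167–172, 2004.

[Linial and Saks, 1985] N. Linial and M. Saks. Every poset has a central element. *Journal of Combinatorial Theory, Series A*, 40:195–210, 1985.

[Marques-Silva *et al.*, 2013] J. Marques-Silva, M. Janota, and A. Belov. Minimal sets over monotone predicates in Boolean formulae. In *Proceedings of CAV'13*, pages 592–607, 2013.

[Murthy *et al.*, 1994] S. K. Murthy, S. Kasif, and S. Salzberg. A system for induction of oblique decision trees. *Journal of Artificial Intelligence Research*, 2:1–32, 1994.
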